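\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bf The longest lifetime that punishment and inspection can give a fluctuating commons}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the feedback-evolving game of Chen and Szolnoki, any positive level of punishment saves a moderately growing resource. We determine how much of this protection remains when the logarithm of the stock is driven by a L\'evy process with all exponential moments, while strategies still follow the replicator equation without mutation. Except at one critical value of the maximal fine, we find the exact exponent of the longest mean lifetime, as a power of the carrying capacity, over all adaptive inspection policies. If the regulator can only punish, no policy has a better exponent than constant maximal inspection. For moderate growth and fines below the critical value, favorable shocks alone make collapse certain under every policy. If the regulator can also give defectors an arbitrarily small fixed reward, the optimal exponent can be strictly larger, and we determine it as well. Under white noise and moderate growth, this second exponent stays bounded away from zero as the fine vanishes, whereas the first tends to zero.

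\section*{Author summary}
Good years can be dangerous for a common resource. While the stock is abundant, cheating pays and spreads, and the cheaters are still there when the good years end. We calculate how long a regulator with limited fines can postpone the resulting collapse in a standard model. Watching the community and the stock does not improve the way this time scales with the size of the resource, as long as punishment is the only tool. Occasionally favoring the cheaters can improve it, because a stock that is kept scarce seldom booms.

\section*{Introduction}

The users of a common resource change its state, and its state changes their incentives. Feedback-evolving games describe this loop by coupling a replicator equation to an equation for the environment \cite{weitz,tilman}. Chen and Szolnoki \cite{chen} studied such a game with a logistic resource, in which defectors are detected with probability $p$ and fined $\beta$. They found that a slowly growing resource is always lost and a rapidly growing one always survives. For moderate growth, every $p\beta>0$ gives a stable state with a positive stock. They also asked what role the relative speed of the two dynamics plays.

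In a fluctuating environment, a positive equilibrium does not guarantee survival, and the natural measure of success is the time to collapse. For a single population under environmental noise, this time grows as a power of the carrying capacity \cite{lande93}. Harvesting under a risk of extinction has been optimized for a manager who sets the catch directly \cite{lande95}. An inspector is in a weaker position, since fines affect only the rate at which behavior changes. Ludwig, Hilborn and Walters \cite{ludwig} described the resulting danger verbally as a ratchet: exploitation expands in good years and does not contract in time afterwards.

Recent studies of feedback-evolving games have considered noisy environments and payoffs \cite{bodin,guan}, as well as quasi-cycles caused by demographic noise \cite{caruso}. Others have analyzed particular rules by which incentives respond to the state of the system \cite{cao,liu}. To our knowledge, no bound on the lifetime of the resource is known that takes the players' response into account and holds for all such rules at once.

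Here we prove such a bound for the model of \cite{chen} in a L\'evy environment, and construct policies that attain its exponent. The only fine we exclude is the one exactly at the threshold of full deterrence. Below that threshold, the classical route to collapse, a run of bad years, competes with a second route in which a boom first removes almost all cooperators. No punishment policy can close the second route, but a small reward for defectors can make it less likely. None of the exponents depends on the relative speed of the dynamics. Our tools are the exponential martingales and changes of measure of ruin theory \cite{asmussen}. The view of a controlled escape problem as a game against the noise comes from risk-sensitive control \cite{dupuis}.

\section*{Materials and methods}

We use the notation of \cite{chen}. The stock is $y$, its carrying capacity is $R_m$ and its intrinsic growth rate is $r>0$. A fraction $x$ of the $N$ users cooperate and take $b_my/R_m$ each, while defectors take $1+\alpha$ times as much. The harvest rates of the two pure populations are $e_c=Nb_m/R_m$ and $e_d=(1+\alpha)e_c$. We study
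\begin{equation}\label{model}
\begin{aligned}
\dot x&=\varepsilon x(1-x)\Bigl(c_t-\alpha b_m\frac{y}{R_m}\Bigr),\\
d\log y&=dX_t-\Bigl[\frac{ry}{R_m}+e_cx+e_d(1-x)\Bigr]dt .
\end{aligned}
\end{equation}
Here $\varepsilon>0$ is the relative speed of imitation, $c_t$ is the expected fine and $X_t$ is the cumulative growth at low density. The choice $\varepsilon=1$, $c_t=p\beta$, $X_t=rt$ gives the original model. Shocks may carry $y$ above $R_m$, and the same equations apply there.

We assume that $X$ is a L\'evy process, is not deterministic, and has
\[
\Lambda(\lambda)=\log\E e^{\lambda X_1}<\infty\qquad\text{for all real }\lambda .
\]
Thus $\Lambda$ is smooth and strictly convex. White noise, bounded catastrophes and bounded recruitment pulses are all allowed. We write $m=\E X_1$ for the mean growth rate.

A \emph{policy} is a process $c_t\in[-\rho,p\beta]$ that is progressively measurable for a filtration, satisfying the usual conditions, with respect to which $X$ is a L\'evy process. It may use all parameters, the whole past and additional randomness, but it cannot foresee the environment. The number $p\beta>0$ is now the largest available expected fine. If $\rho=0$, the regulator can only punish. If $\rho>0$, it can also favor defectors by up to $\rho$, through a reward or through a charge that only cooperators pay.

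The resource \emph{collapses} at $\tau=\inf\{t:y_t\le1\}$. The longest mean lifetime is
\[
\mathcal T_\rho(R_m)=\sup_{\text{policies}}\E\tau .
\]
We let $R_m\to\infty$ with $N/R_m$ fixed. The initial values $x_0\in(0,1)$ and $y_0/R_m>0$, the law of $X$ and all other parameters are also fixed.

\section*{Results}

\subsection*{Optimal lifetime of the feedback-evolving system}

We measure the maximal fine in units of a growth rate, and subtract the two pure harvest rates from $\Lambda$:
\[
s=\frac{rp\beta}{\alpha b_m},\qquad
\psi_c(\lambda)=\Lambda(\lambda)-e_c\lambda,\qquad
\psi_d(\lambda)=\Lambda(\lambda)-e_d\lambda .
\]
The answer involves four numbers in $[0,\infty]$:
\begin{equation}\label{roots}
\begin{aligned}
\theta_c&=\sup\{\theta\ge0:\psi_c(-\theta)\le0\},&
\lambda_0&=\sup\{\lambda\ge0:\psi_d(\lambda)\le0\},\\
\lambda_s&=\sup\{\lambda\ge0:\psi_d(\lambda)\le s\lambda\},\qquad&
\theta_b&=\sup\{\theta\ge0:\psi_d(-\theta)\le s\lambda_s\}.
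\end{aligned}
\end{equation}
The number $\theta_c$ is the classical lifetime exponent of a stock used only by cooperators. The number $\theta_b$ belongs to a boom followed by a bust. Informally, a boom that takes maximal punishment a time $t$ to undo has probability about $e^{-s\lambda_st}$. During that time the stock is harvested at rate $e_d$, however scarce it becomes.

\begin{theorem}[Punishment only]\label{t1}
Let $s\ne m-e_c$, and put
\[
\Theta_0=\begin{cases}\min\{\theta_c,\theta_b\}&\text{if }s<m-e_c,\\ \theta_c&\text{if }s>m-e_c.\end{cases}
\]
Then, for every $\varepsilon>0$,
\[
\lim_{R_m\to\infty}\frac{\log\mathcal T_0(R_m)}{\log R_m}=\Theta_0 .
\]
The constant policy $c_t=p\beta$ satisfies $\Prob(\tau>R_m^{\vartheta})\to1$ for every $0<\vartheta<\Theta_0$. If $s<m-e_c$, so does every policy with $c_t\ge\underline c$ at all times and $c_t=p\beta$ whenever $x_t\le\underline x$, for any fixed $\underline c,\underline x>0$.
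\end{theorem}

Thus adaptive inspection cannot improve the exponent. When full deterrence is out of reach, maximal inspection is needed only while cooperators are rare.

The regulator might try to prevent booms by keeping the stock scarce. With punishment alone this fails. At a very low stock there is almost no temptation, so cooperation can rise but can hardly fall, and the harvest cannot be adjusted in both directions. Any $\rho>0$ removes this obstacle.

\begin{theorem}[Punishment and a reward for defectors]\label{t2}
Let $s\neq m-e_c$ and $\rho>0$. If $s<m-e_c$ and $\theta_b<\theta_c$, put
\[
\Theta_+=\theta_b+q_*\lambda_0,\qquad q_*=\frac{\theta_c-\theta_b}{\theta_c+\lambda_0},
\]
with $q_*=1$ when $\theta_c=\infty$. In all other cases put $\Theta_+=\theta_c$. Then, for every $\varepsilon>0$,
\[
\lim_{R_m\to\infty}\frac{\log\mathcal T_\rho(R_m)}{\log R_m}=\Theta_+ .
\]
For every $0<\vartheta<\Theta_+$ there are policies, depending only on the parameters and the current state, with $\Prob(\tau>R_m^{\vartheta})\to1$.
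\end{theorem}

The value of $\rho$ does not enter. When $\Theta_+>\Theta_0$, our policy steers the stock towards a level of order $R_m^{1-q}$. From there a direct fall has exponent $(1-q)\theta_c$. A climb to abundance, followed by a boom and a bust, has exponent $q\lambda_0+\theta_b$. The choice $q=q_*$ balances the two. Both theorems are proved in the SI text. We now apply them to the three ranges of growth.

\subsection*{Slowly growing resource pool}

If $m\le e_c$, then $\theta_c=0$ and both exponents vanish. The lifetime is $R_m^{o(1)}$ at best, whatever policy is used.

\subsection*{Moderately growing resource pool}

If $e_c<m<e_d$, then $\lambda_0>0$. Hence $\Theta_+>\Theta_0$ exactly when $s<m-e_c$ and $\theta_b<\theta_c$. For white noise this is the whole coexistence phase of \cite{chen} at moderate growth. Its stable fixed point is
\[
x^*=\frac{e_d-r+s}{e_d-e_c},\qquad \frac{y^*}{R_m}=\frac sr,
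\]
and each coordinate determines one of the two exponents.

\begin{corollary}\label{c1}
Let $X_t=rt+\sigma W_t$, where $W$ is a standard Brownian motion and $\sigma>0$. If $e_c<r<e_d$ and $0<s<r-e_c$, then
\[
\Theta_0=\frac{2r}{\sigma^2}\,\frac{y^*}{R_m},\qquad
\Theta_+=\frac{2(r-e_c)}{\sigma^2}\,x^* .
\]
As $p\beta\to0$, the first tends to zero and the second to a positive limit.
\end{corollary}

\begin{proof}
Solving the quadratic equations in \eqref{roots} gives
\[
(\theta_c,\lambda_0,\lambda_s,\theta_b)=\frac{2}{\sigma^2}\,(r-e_c,\;e_d-r,\;e_d-r+s,\;s).
\]
Hence $q_*=1-x^*$ and $\Theta_+=(1-q_*)\theta_c=x^*\theta_c$.
\end{proof}

For example, Fig.~2E of \cite{chen} uses $r=0.6$, $e_c=\alpha=b_m=0.5$ and $p\beta=0.001$. These values give $\Theta_0=0.0048/\sigma^2$ and $\Theta_+\approx0.122/\sigma^2$, about 25 times as large.

There is an independent check on $\Theta_0$ in this case. Under constant inspection, the function $H$ in Eq.~\eqref{H} of the SI text gives a stationary density proportional to $e^{-2H/\sigma^2}$, as in Dimentberg's solution of a noisy Lotka--Volterra system \cite{dimentberg}. Under this density the stock has a gamma distribution whose shape parameter is $2s/\sigma^2=\Theta_0$.

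The next example isolates the ratchet, since the environment only ever adds to the stock.

\begin{corollary}\label{c2}
Let $e_c<r<e_d$. Without shocks, that is for $X_t=rt$, every constant fine $p\beta>0$ gives $\tau=\infty$ for large $R_m$. Now let $X_t=rt+J_t$, where $J$ is a nonzero compound Poisson process with bounded positive jumps.
\begin{enumerate}
\item If $p\beta<\alpha b_m(m-e_c)/r$, then $\Theta_0=\theta_b$ and $\Theta_+=\theta_b+\lambda_0$ are finite. For large $R_m$, every policy leads to collapse almost surely, in a mean time bounded by a power of $R_m$.
\item If $p\beta>\alpha b_m(m-e_c)/r$, the constant policy gives $\Prob(\tau=\infty)\to1$.
\end{enumerate}
\end{corollary}

The proof is in the SI text. Favorable shocks, however rare or small, thus raise the punishment needed for indefinite survival from zero to $\alpha b_m(m-e_c)/r$. Since $m>r$, this exceeds even the level $\alpha b_m(1-e_c/r)$ that gives full cooperation in \cite{chen}.

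\subsection*{Rapidly growing resource pool}

If $m\ge e_d$, then $\lambda_0=0$ and $\Theta_+=\Theta_0$. Defectors cannot keep the stock scarce, so rewarding them gains nothing. If moreover $s\le m-e_d$, then $\lambda_s=0$, and the optimal exponent is that of a stock used only by defectors.

\section*{Discussion}

In a constant environment, the analysis of \cite{chen} says that weak punishment protects a moderately growing resource. Theorem~\ref{t1} measures that protection in a fluctuating environment and shows that no schedule of inspections improves its exponent. Below full deterrence the exponent can depend on the distribution of good years as well as bad ones. An assessment of risk that considers only adverse shocks would miss the collapse in Corollary~\ref{c2} entirely.

Theorem~\ref{t2} shows exactly how much is gained by letting the incentive change sign. It should not be read as a recommendation to reward poaching. The policy buys longevity by aiming at a vanishing fraction of the carrying capacity, and our objective gives no weight to yield.

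Our results concern exponents and do not give prefactors. They leave out the critical value $s=m-e_c$, and they keep the legal quota fixed. As in the equations of \cite{chen}, strategies follow a deterministic replicator equation. The boom drives the fraction of cooperators down to a negative power of $R_m$, so mutation or demographic noise could change the answer. Correlated environments, and regulators who can forecast them, also remain to be studied.

\section*{Supporting Information}
SI text. Proofs of Theorems~\ref{t1} and~\ref{t2} and of Corollary~\ref{c2}.

\newpage
\begin{flushleft}
{\Large\bf SI text (Supporting Information)}
\end{flushleft}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

After a change of variables and two estimates for the noise, we prove the survival statements of the two theorems. We then prove the matching bounds for all policies, and finally Corollary~\ref{c2}.

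\section{Coordinates and estimates for the environment}

Put
\[
\eta=\log\frac{ry}{R_m},\qquad
v=\frac{r}{\varepsilon\alpha b_m}\log\frac{x}{1-x},\qquad
s_t=\frac{rc_t}{\alpha b_m}\in[-\bar\rho,s],\qquad
L=\log\frac{R_m}{r},
\]
where $\bar\rho=r\rho/(\alpha b_m)$. With $w=\eta-v$, system \eqref{model} gives
\begin{equation}\label{sys}
d\eta=dX_t-[e^\eta+h(v)]\,dt,\qquad
\dot v=s_t-e^\eta,\qquad
dw=dX_t-[h(v)+s_t]\,dt .
\end{equation}
The harvest rate $h(v)=e_c+(e_d-e_c)/(1+e^{\varepsilon\alpha b_mv/r})$ is Lipschitz and decreases from $e_d$ to $e_c$. The proofs of the theorems use no other property of $h$, which is why $\varepsilon$ plays no role. The initial point does not depend on $L$, and $\tau=\inf\{t:\eta_t\le-L\}$.

For each path of $X$, the pair $(\eta-X,v)$ solves an ordinary differential equation. The bound $\eta_t\le\eta_0+X_t$ rules out blow-up, so the solution is unique and global, also when $s_t$ is a Lipschitz function of the state. We let it continue after $\tau$.

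Set $A(u,t)=X_t-X_u-\int_u^th(v)$. Differentiating $e^{-\eta_t+A(t_0,t)}$ gives
\begin{equation}\label{recip}
e^{-\eta_t}=e^{-\eta_{t_0}-A(t_0,t)}+\int_{t_0}^te^{-A(u,t)}\,du .
\end{equation}
Keeping only the last unit of time in the integral, we obtain
\begin{equation}\label{ceiling}
\eta_t\le\sup_{t-1\le u\le t}(X_t-X_u)\qquad(t\ge1).
\end{equation}

Throughout, $L$ is large. Constants and $o(\cdot)$ bounds are deterministic and uniform over the policies under discussion.

For $\gamma>0$ and real $\mu$, write
\[
M_\mu(u,t)=\mu(X_t-X_u)-(\Lambda(\mu)+\gamma)(t-u).
\]
Given a finite list $\mu_1,\dots,\mu_k$ and an integer $n\ge0$, put
\[
Z_n=\sup\Bigl\{\sum_{j=1}^kM_{\mu_j}(t_{j-1},t_j):\ t_0\in[n,n+1),\ t_0\le t_1\le\dots\le t_k\Bigr\},
\qquad
O_n=\sup_{0\le u\le1}|X_{n+u}-X_n| .
\]

\begin{lemma}\label{noise}
The variables $O_n$ have all exponential moments, and $\E e^{Z_n}=\E e^{Z_0}<\infty$.
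\end{lemma}

\begin{proof}
The first claim follows from Doob's inequality. For the second, fix the integer parts $n_j=\lfloor t_j\rfloor$, with $n_0=0$. Replacing each $t_j$ by $n_j$ changes the sum by at most $C(1+\sum_jO_{n_j})$. The exponential of the resulting upper bound is a product of independent factors, one for each unit interval. At most $k+1$ of them involve some $O_{n_j}$, and these have bounded mean. Each other interval before $n_k$ contributes a factor of mean $e^{-\gamma}$. The product therefore has mean at most $Ce^{-\gamma n_k}$. For a given $n_k$ there are at most $(n_k+1)^{k-1}$ choices of the other integers, so the sum over all choices converges.
\end{proof}

Put $K=L^{2/3}$ and $I(\mu)=\mu\Lambda'(\mu)-\Lambda(\mu)$. We say that the environment \emph{follows $\mu$} for a time $aL$ after a stopping time $S$ if
\[
|X_{S+t}-X_S-\Lambda'(\mu)t|\le K\qquad(0\le t\le aL).
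\]

\begin{lemma}\label{tube}
For fixed $\mu$ and $a>0$, this event is independent of the past at $S$ and has probability at least $e^{-aI(\mu)L-O(K)}$.
\end{lemma}

\begin{proof}
Independence is the strong Markov property, so take $S=0$. Under the measure with density $e^{\mu X_{aL}-\Lambda(\mu)aL}$, the process has independent increments with mean $\Lambda'(\mu)$ and variance $\Lambda''(\mu)$ per unit time. Kolmogorov's inequality gives the event probability $1-O(L/K^2)$ under that measure. On the event, the density is at most $e^{aI(\mu)L+|\mu|K}$.
\end{proof}

\section{Survival for $\rho=0$}

Fix $0<\vartheta<\Theta_0$ and put $T=e^{\vartheta L}$. We show that $\Prob(\tau\le T)\to0$ for the policies of Theorem~\ref{t1}. Since $\vartheta$ is arbitrary, this gives the survival statement and the lower bound on the limit. If $\Theta_0=0$, it is enough that $\Prob(\tau>1)\to1$.

Fix $\gamma$ and finitely many lists. By Lemma~\ref{noise} and a union bound, there is $\omega=o(L)$ such that, with probability tending to one,
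\begin{equation}\label{good}
Z_0\le\omega,\qquad Z_n\le\vartheta L+\omega\quad\text{and}\quad O_n\le\omega\quad\text{for all }n\le T .
\end{equation}
Indeed, this holds with $\omega$ equal to any fixed positive multiple of $L$, and the multiple can be sent to zero slowly. We assume \eqref{good} and $\tau\le T$, and seek a contradiction. Up to time $T$, all jumps of $\eta$ are $o(L)$, and $\eta\le o(L)$ by \eqref{ceiling} and the bound $\eta_t\le\eta_0+X_t$.

Below we choose a small $\delta\in(0,e^{\eta_0})$ and then $V>|v_0|$ such that
\[
h(v)\ge e_d-\delta\ \text{ for }v\le-V,\qquad h(v)\le e_c+\delta\ \text{ for }v\ge V .
\]
Let $t_2=\sup\{t\le\tau:e^{\eta_t}\ge\delta\}$. Then $|\eta_{t_2}|=o(L)$, and $e^\eta<\delta$ on $(t_2,\tau]$. For $\theta>0$ and $t\in[t_2,\tau]$, Eq.~\eqref{sys} gives
\begin{equation}\label{fall}
\theta(\eta_t+L)\le M_{-\theta}(t,\tau)+\int_t^\tau\bigl[\Lambda(-\theta)+\theta h(v_u)+\theta\delta+\gamma\bigr]du .
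\end{equation}
Fix $\theta\in(\vartheta,\Theta_0)$. Strict convexity gives $\psi_c(-\theta)<0$. We take $\delta$ and $\gamma$ so small that
\begin{equation}\label{condc}
\psi_c(-\theta)+2\theta\delta+\gamma\le0 .
\end{equation}
The integrand in \eqref{fall} is then nonpositive whenever $v\ge V$.

\medskip\noindent(1) \emph{For $s>m-e_c$.}
Under the constant policy, the process $(\eta,v)$ does not depend on $L$. We have $w_t\le w_0+X_t-(e_c+s)t\to-\infty$ almost surely. Since $\dot v=s-e^{w+v}$, it follows that $v_t\to+\infty$. So the total time $Y$ spent in $\{v<V\}$ is finite almost surely. By \eqref{fall} and \eqref{good}, we get $\theta L\le\vartheta L+o(L)+CY$, an event whose probability tends to zero.

\medskip\noindent(2) \emph{For $s<m-e_c$ and $\lambda_s=0$.}
Here $\theta<\theta_b$ gives $\psi_d(-\theta)<0$. For small $\delta$ and $\gamma$, the integrand in \eqref{fall} is nonpositive for every $v$. Hence $\theta L\le\vartheta L+o(L)$, a contradiction.

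\medskip\noindent(3) \emph{For $s<m-e_c$ and $\lambda_s>0$.}
Convexity and $\theta<\theta_b$ give $\psi_d(-\theta)<s\lambda_s$. Choose $\lambda\in(0,\lambda_s)$ with $\psi_d(-\theta)<s\lambda$. Strict convexity gives $\psi_d(\lambda)<s\lambda$. Decrease $\delta<s$ and $\gamma$ until
\begin{equation}\label{condd}
\psi_d(\lambda)+\lambda\delta+\gamma\le s\lambda,\qquad
\psi_d(-\theta)+\theta\delta+\gamma\le(s-\delta)\lambda .
\end{equation}
Put $U=V+1$ and $t_1=\sup\{t\le t_2:v_t\ge-U\}$.

\begin{lemma}\label{boom}
Assume \eqref{good}, \eqref{condc}, \eqref{condd} and $\tau\le T$. Suppose that $s_t=s$ whenever $v_t\le-U$, and that $v$ spends time $O(1)$ in $(-U,V)$ during $[t_2,\tau]$. Then $|\eta_{t_1}|=o(L)$ and
\[
M_\lambda(t_1,t_2)+M_{-\theta}(t_2,\tau)\ge\theta L-o(L).
\]
\end{lemma}

\begin{proof}
Let $D=\max\{0,-U-v_{t_2}\}$. If $D=0$, then $t_1=t_2$. Otherwise $v_{t_1}=-U$ and $v<-U$ on $(t_1,t_2]$. In that case $e^{\eta_{t_1}}\ge s$, since otherwise right continuity would make $v$ increase just after $t_1$. In both cases $|\eta_{t_1}|=o(L)$ and $w_{t_2}-w_{t_1}=D+o(L)$.

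On $(t_1,t_2)$ we have $h(v)+s_t\ge e_d-\delta+s$. The equation for $w$ and the first inequality in \eqref{condd} give
\[
\lambda D\le M_\lambda(t_1,t_2)+o(L).
\]
After $t_2$ we have $\dot v\ge s-\delta$ whenever $v\le-U$. So $v$ spends time at most $D/(s-\delta)+O(1)$ below $V$ during $[t_2,\tau]$. By the second inequality in \eqref{condd}, the integrand in \eqref{fall} never exceeds $(s-\delta)\lambda$. Therefore
\[
\theta L\le M_{-\theta}(t_2,\tau)+\lambda D+o(L).
\]
The two displayed inequalities prove the lemma.
\end{proof}

For the policies of Theorem~\ref{t1}, take $\delta<r\underline c/(\alpha b_m)$, and take $V$ so large that $v\le-V$ implies $x\le\underline x$. Then $\dot v$ is bounded below by a positive constant on $(t_2,\tau]$, so Lemma~\ref{boom} applies. Its conclusion contradicts \eqref{good} for the list $(\lambda,-\theta)$.

\section{Survival for $\rho>0$}

We only need to treat $\Theta_+>\Theta_0$. Then $s<m-e_c$, $0<\theta_b<\theta_c$ and $0<\lambda_0\le\lambda_s<\infty$. Given $0<\vartheta<\Theta_+$, choose
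\[
q\in(0,1),\qquad\theta\in(0,\theta_b),\qquad\theta'\in(0,\theta_c),\qquad\lambda'\in(0,\lambda_0)
\]
such that
\begin{equation}\label{target}
\vartheta<\min\{(1-q)\theta',\ \theta+q\lambda'\}.
\end{equation}
If $\theta_c<\infty$, this is possible with $q=q_*$, because $\Theta_+=(1-q_*)\theta_c$. If $\theta_c=\infty$, take $q$ close to one and then $\theta'$ large.

Choose $\lambda,\delta,\gamma,V,U$ as in case (3) above, with $\delta$ and $\gamma$ also satisfying
\begin{equation}\label{extra}
\psi_c(-\theta')+2\theta'\delta+\gamma\le0,\qquad
\psi_d(\lambda')+\lambda'\delta+\gamma\le0 .
\end{equation}
Use the policy $s_t=\phi(\eta_t+qL,v_t)$, where $\phi$ is Lipschitz with values in $[-\bar\rho,s]$ and
\[
\phi(z,v)=\begin{cases}
s&\text{if }v\le-V-1,\text{ or if }z\le-1\text{ and }v\le V,\\
-\bar\rho&\text{if }v\ge V+1,\text{ or if }z\ge0\text{ and }v\ge-V .
\end{cases}
\]
Such a function exists because the two sets are a positive distance apart. Under this policy $v_t\le V+1$ at all times.

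Assume again \eqref{good} and $\tau\le T=e^{\vartheta L}$. Define $t_1$ and $t_2$ as before, and let
\[
t_3=\sup\{t\le\tau:\eta_t\ge-qL-1\}\ge t_2 .
\]
On $(t_3,\tau]$ we have $\dot v\ge s-\delta$ whenever $v\le V$.

\medskip\noindent(1) \emph{For $v_{t_3}\ge-U$.}
Then $v$ spends time $O(1)$ below $V$ during $[t_3,\tau]$. Apply \eqref{fall} at $t_3$ with $\theta'$ in place of $\theta$, and use \eqref{extra}. This gives
\[
M_{-\theta'}(t_3,\tau)\ge(1-q)\theta'L-o(L),
\]
contrary to \eqref{good} and \eqref{target}.

\medskip\noindent(2) \emph{For $v_{t_3}<-U$.}
During $[t_2,\tau]$, $v$ cannot cross $-U$ downwards. Hence $v<-U$ on $[t_2,t_3]$, and Lemma~\ref{boom} applies. Let
\[
t_0=\sup\bigl(\{0\}\cup\{t\le t_1:\eta_t\le-qL\}\bigr).
\]
On $(t_0,t_1]$ we have $\dot v\le-\bar\rho$ whenever $v\ge-V$. So $h(v)\ge e_d-\delta$ on this interval, except for a time at most $(2V+1)/\bar\rho$. By \eqref{sys} and \eqref{extra},
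\[
\lambda'(\eta_{t_1}-\eta_{t_0})\le M_{\lambda'}(t_0,t_1)+O(1).
\]
Together with Lemma~\ref{boom}, this gives
\[
M_{\lambda'}(t_0,t_1)+M_\lambda(t_1,t_2)+M_{-\theta}(t_2,\tau)\ge\theta L-\lambda'\eta_{t_0}-o(L).
\]
If $t_0>0$, then $\eta_{t_0}\le-qL+o(L)$, and the right side is at least $(\theta+q\lambda')L-o(L)$. This contradicts \eqref{good} and \eqref{target}. If $t_0=0$, we obtain $Z_0\ge\theta L-o(L)$, which also contradicts \eqref{good}. The survival statement of Theorem~\ref{t2} follows.

\section{Collapse under every policy}

In this section $S$ is a finite stopping time, and probabilities are conditional on the past at $S$. Define the set of states
\[
G=\{v\le K,\ \eta\ge-3K\}.
\]
We first exhibit environments whose effect no policy can prevent.

\begin{lemma}\label{moves}
The following hold for every policy.
\begin{enumerate}
\item[(a)] Let $\theta>\theta_c$ and $0\le q<1$. If $q>0$, assume $\eta_S\le-qL$. Then $\tau\le S+O(L)$ with probability at least $e^{-\theta(1-q)L}$.
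\item[(b)] Let $\theta>\theta_b$. If the state at $S$ lies in $G$, then $\tau\le S+O(L)$ with probability at least $e^{-\theta L}$.
\item[(c)] Let $\lambda>\lambda_0$ and $0<q\le1$. If $\eta_S\ge-qL$, then $\eta$ visits $[-K,\infty)$ within time $O(L)$ with probability at least $e^{-\lambda qL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure time from $S$. The probability bounds come from Lemma~\ref{tube}.

(a) We have $\psi_c(-\theta)>0$. By convexity, $d=e_c-\Lambda'(-\theta)\ge\psi_c(-\theta)/\theta>0$. Also $I(-\theta)=\theta d-\psi_c(-\theta)<\theta d$. Choose $a>(1-q)/d$ with $aI(-\theta)<\theta(1-q)$, and let the environment follow $-\theta$ for time $aL$. Then $\eta_1\le-qL+O(K)$, where for $q=0$ we use \eqref{ceiling}. Since $h\ge e_c$,
\[
\eta_{aL}\le-qL-daL+O(K)<-L .
\]

(b) Since $\theta>\theta_b$, we have $\lambda_s<\infty$ and can choose $\lambda>\lambda_s$ with $\psi_d(-\theta)>s\lambda$. Also $\psi_d(\lambda)>s\lambda$. By convexity,
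\[
g=\Lambda'(\lambda)-e_d-s>0,\qquad d=e_d-\Lambda'(-\theta)>0 .
\]
Moreover
\[
I(\lambda)=\lambda g+s\lambda-\psi_d(\lambda)<\lambda g,\qquad
I(-\theta)=\theta d-\psi_d(-\theta)<\theta d-s\lambda .
\]
Thus $a_1I(\lambda)+a_2I(-\theta)<\theta$ for $a_2=1/d$ and $a_1=s/(gd)$. By continuity, it also holds for some $a_2>1/d$ and $a_1>sa_2/g$. Let the environment follow $\lambda$ for time $a_1L$ and then $-\theta$ for time $a_2L$.

Initially $w\ge-4K$. During the first stage, \eqref{sys} gives $w_t\ge gt-5K$, and so
\[
\dot v\le s-e^{gt-5K+v}.
\]
The function $5K-gt+\log(s+g)$ solves the corresponding equation and starts above $v$. Hence $v_{a_1L}\le-ga_1L+O(K)$.

Since $\dot v\le s$, throughout the second stage we have $v\le-(ga_1-sa_2)L+O(K)$, and therefore $h(v)=e_d-o(1)$. By \eqref{ceiling}, $\eta_{a_1L}\le O(K)$. At the end of the second stage, $\eta\le-da_2L+o(L)<-L$.

(c) Here $\psi_d(\lambda)>0$, so $g=\Lambda'(\lambda)-e_d>0$ and $I(\lambda)<\lambda g$. Choose $a>q/g$ with $aI(\lambda)<\lambda q$, and let the environment follow $\lambda$ for time $aL$. If $\eta$ stayed below $-K$, we would have
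\[
\eta_{aL}\ge-qL+(g-e^{-K})aL-K>0,
\]
a contradiction.
\end{proof}

A policy could avoid $G$ by keeping defectors extremely rare or by keeping the stock scarce. The next lemma rules out the first option when $s<m-e_c$.

\begin{lemma}\label{reserve}
Let $s<m-e_c$, $\eta_S>-L$ and $S'=\inf\{t\ge S:v_t\le K-1\}$.
\begin{enumerate}
\item[(a)] There are constants $C,\gamma>0$ such that $\Prob(S'-S>t)\le Ce^{-\gamma t}$ for all $t\ge C(L+\max\{v_S,0\})$.
\item[(b)] If $\eta_S\ge-K$ and $v_S\le O(L)$, then with probability $1-o(1)$ we have $S'\le S+L^2$ and the state at $S'$ lies in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Measure time and the increments of $X$ from $S$. Fix $\kappa>0$ with $3\kappa<m-e_c-s$. Before $S'$ we have $h(v)\le e_c+\kappa$. Choose small $\mu,\gamma>0$ with $\Lambda(-\mu)+2\gamma\le-\mu(m-\kappa)$. Then
\begin{equation}\label{lln}
M_{-\mu}(u,t)\ge\mu\bigl[(m-\kappa)(t-u)-(X_t-X_u)\bigr]+\gamma(t-u).
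\end{equation}

(a) By \eqref{lln} and Lemma~\ref{noise}, outside an event of probability $Ce^{-\gamma t}$ we have $X_u\ge(m-\kappa)u$ for all $u\in[t-1,t]$. Suppose also that $S'>t$. For these $u$, and for $C$ large,
\[
\eta_u\ge w_u\ge-L-v_S+\kappa u\ge\kappa t/2 .
\]
Hence $v_t\le v_S+st-e^{\kappa t/2}<0$, contradicting $S'>t$.

(b) The time bound follows from (a). By \eqref{lln} and Lemma~\ref{noise}, outside an event of probability $O(L^2e^{-\mu K})$,
\[
X_t-X_u\ge(m-\kappa)(t-u)-K\qquad(0\le u\le t\le L^2).
\]
Then $A(u,S')\ge-K$ for all $u\le S'$. Eq.~\eqref{recip} gives $e^{-\eta_{S'}}\le(e^K+L^2)e^K\le e^{3K}$.
\end{proof}

The second option is ruled out when the regulator can only punish.

\begin{lemma}\label{hide}
Let $s<m-e_c$, $\rho=0$ and $v_S\le K$. With probability $1-o(1)$, either $\tau\le S+2L^6$ or the state visits $G$ during $[S,S+2L^6]$.
\end{lemma}

\begin{proof}
Measure time from $S$, and consider the event that neither happens. On this event, whenever $v\le K$ we have $\eta<-3K$. Since $s_t\ge0$, we then have $\dot v\ge-e^{-3K}$. The total decrease of $v$ below the level $K$ is therefore at most $2L^6e^{-3K}<1$.

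Suppose that $v$ reaches $K$ by time $L^6$. Then it stays above $K-1$ for a further time $L^6$. By Lemma~\ref{reserve}(a), applied at the hitting time, this part of the event has probability $o(1)$.

Otherwise $-L<\eta<-3K$ throughout $[0,L^6]$. On this interval, the total variation of $h(v_t)$ is at most $B=e_d-e_c+2\operatorname{Lip}(h)$. Divide the interval into $L^3+O(1)$ complete blocks of length $L^3$. The variation exceeds $L^{-2}$ on at most $BL^2$ blocks. On every other block $[u,u+L^3]$, Eq.~\eqref{sys} gives
\begin{equation}\label{block}
|X_{u+L^3}-X_u-L^3h(v_u)|\le3L .
\end{equation}
So at least half of the blocks satisfy \eqref{block}.

The increment in \eqref{block} is independent of $v_u$. Since $X_1$ has positive finite variance, the central limit theorem gives $\sup_z\Prob(|X_{L^3}-z|\le3L)\to0$. The expected fraction of blocks satisfying \eqref{block} is thus $o(1)$. Markov's inequality completes the proof.
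\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{t1} and~\ref{t2}]
Let $\theta>\theta_c$. Applying Lemma~\ref{moves}(a) with $q=0$ on successive intervals of length $O(L)$ gives $\E\tau\le O(L)e^{\theta L}$ for every policy. This settles all cases in which the claimed exponent is $\theta_c$.

It remains to treat $s<m-e_c$ and $\theta_b<\theta_c$. Let $\vartheta$ exceed $\Theta_0=\theta_b$ if $\rho=0$, or $\Theta_+$ if $\rho>0$. We claim that whenever $S<\tau$ and $v_S\le K$,
\begin{equation}\label{trial}
\Prob(\tau\le S+3L^6)\ge\tfrac12e^{-\vartheta L}.
\end{equation}
For $\rho=0$, apply Lemma~\ref{hide} and then Lemma~\ref{moves}(b).

For $\rho>0$, suppose first that $\eta_S\le-q_*L$. Since $S<\tau$, this forces $q_*<1$, so $\Theta_+=(1-q_*)\theta_c$ and Lemma~\ref{moves}(a) gives \eqref{trial}. Suppose next that $\eta_S>-q_*L$. Choose $\lambda>\lambda_0$ and $\theta>\theta_b$ with $\theta+q_*\lambda<\vartheta$. By Lemma~\ref{moves}(c), $\eta$ reaches $[-K,\infty)$ within time $O(L)$ with probability at least $e^{-\lambda q_*L}$. At that moment $v\le O(L)$. Unless collapse has already occurred, Lemma~\ref{reserve}(b) brings the state to $G$ with probability $1-o(1)$. Lemma~\ref{moves}(b) then gives \eqref{trial}.

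Now run successive trials of length $3L^6$, the first starting at time $0$. If a trial ends without collapse, then $v\le K+3sL^6$. We start the next trial as soon as $v\le K-1$, which takes mean time $O(L^6)$ by Lemma~\ref{reserve}(a). By \eqref{trial},
\[
\E\tau\le O(L^6)\sum_{j\ge0}\bigl(1-\tfrac12e^{-\vartheta L}\bigr)^j=O(L^6)e^{\vartheta L},
\]
uniformly over policies. Since $L/\log R_m\to1$, both theorems follow.
\end{proof}

\section{For favorable shocks only}

\begin{proof}[Proof of Corollary~\ref{c2}]
First let $s>m-e_c$, with or without shocks, and use the constant policy. As in case (1) of Section~2, $v_t\to+\infty$ almost surely. Since $X_t-X_u\ge r(t-u)$, we have $A(u,t)\ge\frac12(r-e_c)(t-u)$ for all sufficiently large $u\le t$. By \eqref{recip}, $\inf_t\eta_t>-\infty$ almost surely. This proves statement 2, and also the claim without shocks when $s>r-e_c$.

Without shocks and for $0<s\le r-e_c$, put
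\begin{equation}\label{H}
H(\eta,v)=e^\eta-s\eta+\int_0^v[r-s-h(u)]\,du .
\end{equation}
Eq.~\eqref{sys} gives $\dot H=-(e^\eta-s)^2\le0$. The integral is bounded below, because $r-s-e_d<0\le r-s-e_c$ and $h-e_c$ is integrable at $+\infty$. Hence $\eta$ is bounded, and $\tau=\infty$ for large $R_m$.

Finally, let the shocks arrive at rate $\nu$. We have $\psi_c(-\theta)\le-(r-e_c)\theta$, so $\theta_c=\infty$. Since $\Lambda(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$, both $\lambda_0$ and $\lambda_s$ are finite. Since $\psi_d(-\theta)\ge(e_d-r)\theta-\nu$, so is $\theta_b$. Statement 1 now follows from Theorems~\ref{t1} and~\ref{t2}.
\end{proof}

\end{document}
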